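\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{natbib}
\usepackage[left=1.25in,right=1.25in]{geometry}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}

\newcommand{\D}{\mathcal D}
\newcommand{\M}{\mathcal M}
\newcommand{\W}{\mathbb W}
\newcommand{\G}{\mathbb G}
\newcommand{\dd}{\mathrm d}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\textbf{Least favorability of the uniform distribution for rearrangement invariant tests of concavity}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The concavity of a distribution function on the unit interval can be tested by measuring the gap between the empirical distribution function and its least concave majorant. The uniform distribution is known to be asymptotically least favorable when a single \(L^p\)-norm is used, but the coupling that proves this changes with \(p\). We ask whether the choice of norm matters at all. Below an absolute significance level, it does not: the uniform distribution is least favorable for every rearrangement invariant norm, and for every monotone way of combining such norms. For maxima of \(L^p\)-norms or Orlicz norms, including tests that select \(p\) from the data, every level up to \(0.11\) is permitted. Both results hold uniformly over the null hypothesis.
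\end{abstract}

\section{Introduction}

Let \(\mathcal F\) be the set of concave distribution functions \(F\) on \([0,1]\) with \(F(0)=0\) and \(F(1)=1\). Let \(F_n\) be the empirical distribution function of a random sample of size \(n\), let \(\M F_n\) be its least concave majorant (LCM), and call \(\D F_n=\M F_n-F_n\) the gap. A test of the hypothesis that the sample comes from a member of \(\mathcal F\) may reject when \(\sqrt n\D F_n\) is large in some sense, for instance when \(S_{n,p}=\sqrt n\Vert\D F_n\Vert_p\) exceeds a critical value. This note asks for which senses of ``large'' such a test can be calibrated at the uniform distribution.

Two arguments for least favorability are available. The first observes that the probability integral transform can only increase certain statistics. \citet{KL2008} used it for \(S_{n,\infty}\) and for integrals of powers of the gap against \(F\) or \(F_n\); see also \citet{C2002}, \citet{D2003} and \citet{LAO2021}. It does not apply to \(S_{n,p}\) with \(p<\infty\). The second argument, due to \citet{B2021}, covers that case asymptotically. Suppose that the affine pieces of \(F\) have widths \(d_k\) and heights \(h_k\). Each piece contributes an independent Wiener process to the weak limit of \(S_{n,p}\). Beare embeds these processes in a single Wiener process, on disjoint intervals of lengths
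\begin{equation}\label{lengths}
l_k=d_k^{2/(p+2)}h_k^{p/(p+2)},
\end{equation}
and deduces that the weak limit is stochastically largest under uniformity.

The lengths \eqref{lengths} depend on \(p\), so this argument says nothing about two exponents at once. A researcher, perhaps testing for p-hacking as in \citet{EKW2022}, may not know whether to expect a broad or a narrow violation of concavity. It is then natural to compute \(S_{n,p}\) for several \(p\), take the most significant value, and calibrate the whole procedure by simulating uniform samples. (Norms are combined for a similar reason in high dimensional testing; see \citealp{KP2023}.) Known results justify only a Bonferroni correction, and there is some cause for doubt. If \(F\) has one short steep piece and one long shallow piece, then \(S_{n,\infty}\) may be governed by the first and \(S_{n,1}\) by the second. The two statistics are then nearly independent, which works against a calibration that relies on their dependence under uniformity. Moreover, in a closely related two-sample problem, \citet{BM2015} found that least favorability does depend on the norm.

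Our main result, Theorem \ref{main}, is that at small levels the norm plays no role. There is an absolute constant \(\alpha_0>0\) such that the uniform distribution is least favorable for every test of level below \(\alpha_0\) whose rejection region is closed and increasing in the weak majorization order. No convexity or homogeneity is required. It follows that one coupling serves all rearrangement invariant norms simultaneously in the upper tail. The constant \(\alpha_0\) supplied by the proof is far smaller than the levels used in practice. Theorem \ref{explicit} gives conventional levels for a narrower class of tests, which includes the procedure just described. In both theorems the supremum over \(F\) is taken before the limit in \(n\). By comparison, the result of \citet{B2021} concerns a fixed \(F\), and the bootstrap test of \citet{F2019} is shown to control size pointwise and locally.

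We use the following notation. All LCMs are taken over \([0,1]\), and \(\D\theta=\M\theta-\theta\) for bounded \(\theta\). The map \(\D\) is positively homogeneous and subadditive, ignores the addition of affine functions, and satisfies \(0\le\D\theta\le\sup\theta-\inf\theta\). We write \(\W\) for a Wiener process on \([0,1]\), \(\gamma\) for its law on the continuous functions vanishing at zero, and \(H\) for the space of absolutely continuous \(\theta\) with \(\theta(0)=0\) and \(|\theta|_H=\Vert\theta'\Vert_2<\infty\). The standard normal density and distribution function are \(\varphi\) and \(\Phi\), and \(\bar\Phi=1-\Phi\). Lebesgue measure is \(\mu\). We denote by \(\mathcal G\) the set of bounded nonnegative Borel functions on \([0,1]\), with the topology of \(\Vert\cdot\Vert_\infty\), and we identify numbers with constant functions. The nonincreasing rearrangement of \(g\in\mathcal G\) is \(g^*\). We write \(f\prec g\), and say that \(g\) weakly majorizes \(f\), if
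\[
\int_0^tf^*\le\int_0^tg^*\quad\text{for all }t\in[0,1].
\]
Equivalently, \(\int_0^1(f-y)_+\le\int_0^1(g-y)_+\) for all \(y\ge0\).

\section{Results}

We begin by specifying the tests to be considered.

\begin{Definition}
A \emph{monotone region} is a nonempty closed set \(R\subset\mathcal G\), not containing zero, such that \(f\in R\) and \(f\prec g\) imply \(g\in R\). Its \emph{level} is \(\alpha(R)=P(\D\W\in R)\). The uniform distribution \(U\) is \emph{least favorable} for \(R\) if
\[
\lim_{n\to\infty}\sup_{F\in\mathcal F}P_F(\sqrt n\D F_n\in R)=\lim_{n\to\infty}P_U(\sqrt n\D F_n\in R)=\alpha(R).
\]
\end{Definition}

By a \emph{symmetric norm} we mean a positively homogeneous, subadditive map \(N:\mathcal G\to[0,\infty)\) such that \(N(1)>0\), and \(N(f)\le N(g)\) whenever \(f\prec g\). Every rearrangement invariant Banach function norm has these properties \citep[Chapter 2, Theorem 4.6]{BS1988}. The set \(\{N\ge c\}\) is a monotone region for each \(c>0\). So are finite unions and intersections of such sets, and the rejection regions obtained by combining several symmetric norms with Fisher's method or any other continuous increasing rule. Membership of \(g\) in \(R\) depends only on \(g^*\). For every random function in this note, \(g^*\) is a random element of \(C[0,1]\), so no measurability problems arise.

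The next definition describes the large sample behavior of the gap.

\begin{Definition}
Let \(K\) be finite or countable, let \(g_k\in\mathcal G\), \(k\in K\), be uniformly bounded, and let \(d_k\ge0\) satisfy \(\sum_kd_k\le1\). The \emph{patchwork} \(\bigoplus_k(d_k,g_k)\) is the function obtained by compressing the functions \(g_k\) horizontally onto disjoint subintervals of \([0,1]\) of lengths \(d_k\), with value zero elsewhere. A \emph{Wiener patchwork} is a random function
\begin{equation}\label{patch}
\G=\bigoplus_{k\in K}\bigl(d_k,\sqrt{h_k}\,\D\W_k\bigr),
\end{equation}
where the \(\W_k\) are independent Wiener processes, \(d_k\) and \(h_k>0\) are nonrandom, and \(\sum_kh_k\le1\). We let \(\beta(R)\) be the supremum of \(P(\G\in R)\) over all Wiener patchworks.
\end{Definition}

The pieces in \eqref{patch} are almost surely uniformly bounded, by \eqref{suptail} below. Clearly \(\beta(R)\ge\alpha(R)\). We will use three elementary properties of weak majorization.

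\begin{Lemma}\label{basic}
Let \(f,g\in\mathcal G\).
\begin{enumerate}
\item[(a)] \(\Vert g\Vert_1\prec g\prec\Vert g\Vert_\infty\).
\item[(b)] If \(f\le g+b\) for a constant \(b\ge0\), and \(\Vert g\Vert_1>0\), then \(f\prec(1+b/\Vert g\Vert_1)g\).
\item[(c)] If \(g_k\prec g\) for every \(k\), then \(\bigoplus_k(d_k,g_k)\prec g\).
\end{enumerate}
\end{Lemma}

For fixed \(F\), the weak limit of \(\sqrt n\D F_n\) is a rearrangement of the Wiener patchwork whose \(d_k\) and \(h_k\) are the widths and heights of the affine pieces of \(F\). This is contained in the proof of Proposition 1 of \citet{B2021}, which builds on \citet{BM2015}, \citet{BF2017} and \citet{F2019}. The following result shows that Wiener patchworks still provide an upper bound when \(F\) varies arbitrarily with \(n\). Put
\[
R_\eps=\{g\in\mathcal G:(1+\eps)g+\eps\in R\}.
\]
For small \(\eps>0\) this is a monotone region. Since \(R\) is closed, \(R_\eps\) decreases to \(R\) as \(\eps\downarrow0\), and so \(\alpha(R_\eps)\downarrow\alpha(R)\).

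\begin{Proposition}\label{reduction}
For every monotone region \(R\) we have \(P_U(\sqrt n\D F_n\in R)\to\alpha(R)\) and, for all small \(\eps>0\),
\[
\limsup_{n\to\infty}\sup_{F\in\mathcal F}P_F(\sqrt n\D F_n\in R)\le\beta(R_\eps).
\]
\end{Proposition}

It remains to compare \(\beta\) with \(\alpha\). This is simplest when a patchwork cannot be much larger than its largest piece. Say that a symmetric norm \(N\) has \emph{index} \(r\in(2,\infty]\) if, for all patchworks,
\begin{equation}\label{index}
N\Bigl(\bigoplus_k(d_k,g_k)\Bigr)\le\Bigl(\sum_kN(g_k)^r\Bigr)^{1/r},
\end{equation}
where the right side means \(\sup_kN(g_k)\) if \(r=\infty\).

\begin{Theorem}\label{explicit}
Let \(N\) be a symmetric norm of index \(r\), and define \(\kappa\) by \(1/\kappa=1/2-1/r\). Let \(R=\{N\ge c\}\) have level \(\alpha=\bar\Phi(z)\). If \(z\varphi(z)/\bar\Phi(z)>\kappa\), then the uniform distribution is least favorable for \(R\). The condition holds if \(r=\infty\) and \(\alpha\le0.11\), if \(r\ge5\) and \(\alpha\le0.05\), or if \(r\ge3\) and \(\alpha\le0.01\).
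\end{Theorem}

A patchwork \(g\) satisfies \(\int\phi(g)=\sum_kd_k\int\phi(g_k)\) for every Young function \(\phi\). Hence every Orlicz norm \(\Vert g\Vert_\phi=\inf\{t>0:\int\phi(g/t)\le1\}\) has index \(\infty\), as does \(\Vert\cdot\Vert_\infty\). Index \(\infty\) is inherited by positive multiples and by finite-valued suprema. In particular, Theorem \ref{explicit} applies at every level up to \(0.11\) to the test that rejects when
\[
\sup_{p\in\mathcal P}S_{n,p}/c_p\ge1,
\]
for any \(\mathcal P\subseteq[1,\infty]\) and any positive constants \(c_p\) bounded away from zero. Taking \(c_p\) to be a quantile of \(\Vert\D\W\Vert_p\), of the same order for all \(p\), gives the procedure described in the introduction. Finite indices arise from the Lorentz norms
\[
N(g)^q=q\int_0^\infty y^{q-1}\mu(g>y)^{q/p}\,\dd y,\qquad1\le q<p<\infty.
\]
For these, a patchwork satisfies \(N(g)^q\le\sum_kd_k^{q/p}N(g_k)^q\), and H\"older's inequality gives \eqref{index} with \(1/r=1/q-1/p\).

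Condition \eqref{index} fails for a norm as simple as \(\Vert\cdot\Vert_1+\Vert\cdot\Vert_\infty\), because one piece can supply the area while another supplies the height. The proof of Theorem \ref{explicit} also needs a convex acceptance region. Three lemmas allow us to dispense with both requirements. The first says that whatever several pieces achieve together, a single piece can achieve with no more energy. Let \(\mathcal S\) be the set of \(u\in H\) that are symmetric about \(1/2\) and nondecreasing on \([0,1/2]\).

\begin{Lemma}\label{energy}
For \(\theta\in H\) we have \(\Vert\D\theta\Vert_\infty\le|\theta|_H/2\). If \(\theta_k\in H\) and \(\sum_k|\theta_k|_H^2<\infty\), then there is \(u\in\mathcal S\) such that \(|u|_H^2\le\sum_k|\theta_k|_H^2\) and \(\D\theta_k\prec u\) for every \(k\).
\end{Lemma}

The second says that \(\D\W\) is unlikely to have small area, especially when it is tall.

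\begin{Lemma}\label{area}
We have \(E\Vert\D\W\Vert_1^{-4}<\infty\). Moreover, there is \(\eta\in(0,1)\) such that, for all sufficiently large \(s\),
\[
P(\Vert\D\W\Vert_\infty\ge s,\ \Vert\D\W\Vert_1\le\eta s)\le e^{-15s^2}.
\]
\end{Lemma}

The third is a dilation inequality that does not assume convexity.

\begin{Lemma}\label{dilation}
There is an absolute constant \(\alpha_1>0\) such that every monotone region with \(\alpha(R)<\alpha_1\) satisfies \(\alpha(tR)\le t^{-2}\alpha(R)\) for all \(t\in[1,2]\).
\end{Lemma}

These lemmas lead to our main result.

\begin{Theorem}\label{main}
There is an absolute constant \(\alpha_0>0\) with the following property. If \(R\) is any monotone region with \(\alpha(R)<\alpha_0\), then \(\beta(R)=\alpha(R)\), and the uniform distribution is least favorable for \(R\).
\end{Theorem}

Because \(\alpha_0\) does not depend on \(R\), Theorem \ref{main} yields a counterpart to Beare's coupling in which no exponent appears.

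\begin{Corollary}\label{coupling}
There is an absolute constant \(c_0\) such that every Wiener patchwork \(\G\) can be coupled with a Wiener process \(\W\) so that \(\G\prec\D\W\) almost surely on the event \(\{\Vert\G\Vert_\infty\ge c_0\}\). On that event, \(N(\G)\le N(\D\W)\) for all symmetric norms \(N\) simultaneously.
\end{Corollary}

Rearrangement invariance cannot be dropped from these results, even approximately. Let \(w=1+b\) on \([0,1/2]\) and \(w=1\) elsewhere, with \(b>0\) arbitrarily small. The statistic \(\sqrt n\Vert w\D F_n\Vert_\infty\) has weak limit \(\Vert w\D\W\Vert_\infty\) under \(U\), and weak limit \((1+b)\Vert\D\W\Vert_\infty\) under the uniform distribution on \([0,1/2]\). The second variable is never smaller than the first. Since \(\gamma\) has full support, any given \(c>0\) lies strictly between them with positive probability. Calibration at \(U\) therefore fails at every level.

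We do not know whether the restriction on the level is necessary. For a single \(L^p\)-norm and fixed \(F\), \citet{B2021} needs none. Whether one may take \(\alpha_0=1\) in Theorem \ref{main} and \(c_0=0\) in Corollary \ref{coupling} is left open.

\section{Proofs}

We use the Gaussian isoperimetric inequality of \citet{Bo1975} and \citet{ST1978} in the following form. Let \((\W_k)\) be a finite or countable family of independent Wiener processes, and let \(A\) be a Borel set with \(P((\W_k)\in A)\ge\Phi(z)\). Then, for \(y\ge0\),
\begin{equation}\label{iso}
P((\W_k)\in A^y)\ge\Phi(z+y),\quad A^y=\Bigl\{(v_k+\theta_k):(v_k)\in A,\ \sum_k|\theta_k|_H^2\le y^2\Bigr\}.
\end{equation}
We also use the standard bound \(P(\Vert\W\Vert_\infty\ge y)\le2e^{-y^2/2}\). If \(L\subseteq K\) and \(\sum_{k\in L}h_k\le\delta\), then the processes \(\sqrt{h_k}\W_k\), \(k\in L\), can be realized as the increments of one Wiener process over disjoint subintervals of \([0,\delta]\), with time rescaled. A gap is at most the oscillation of the underlying function, so
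\begin{equation}\label{suptail}
\sup_{k\in L}\sqrt{h_k}\Vert\D\W_k\Vert_\infty\ \text{ is stochastically dominated by }\ 2\sqrt\delta\,\Vert\W\Vert_\infty.
\end{equation}
Finally, if \(\theta\) is continuous, then \(\D\theta\) is continuous and vanishes at \(0\) and \(1\), and \(\M\theta\) is the chord of \(\theta\) over each component of \(\{\D\theta>0\}\).

\begin{proof}[Proof of Lemma \ref{basic}]
Part (a) says that \(t\Vert g\Vert_1\le\int_0^tg^*\le t\Vert g\Vert_\infty\), which holds because \(g^*\) is nonincreasing. For (b), combine the first of these inequalities with \(\int_0^tf^*\le\int_0^tg^*+tb\). For (c), a patchwork \(f\) satisfies \(\int(f-y)_+=\sum_kd_k\int(g_k-y)_+\le\int(g-y)_+\) for all \(y\ge0\).
\end{proof}

\begin{proof}[Proof of Proposition \ref{reduction}]
By Donsker's theorem and almost sure representation, we may take uniform samples, with empirical distribution functions \(U_n\), such that \(\xi_n(u)=\sqrt n(U_n(u)-u)\) converges uniformly to \(\W(u)-u\W(1)\) almost surely.

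\emph{Step 1: the limit under uniformity.} We have \(\sqrt n\D U_n=\D\xi_n\to\D\W\) uniformly, so it suffices to show that \(P(\D\W\in\partial R)=0\). Let \(\theta(x)=x^2\). Suppose that \(w\) is continuous and \(f=\D w\in R\), and let \(g=\D(w+t\theta)\) with \(t>0\). On a component \((a,b)\) of \(\{f>0\}\), comparison with the chord of \(w+t\theta\) gives \(g(x)\ge f(x)+t(x-a)(b-x)\). Thus \(g\ge f\), strictly wherever \(f>0\). As \(f\ne0\), the continuous function \(v\mapsto v^{-1}\int_0^v(g^*-f^*)\) is positive on \((0,1]\), with positive limit \(\Vert g\Vert_\infty-\Vert f\Vert_\infty\) at zero. It is therefore bounded away from zero. All functions close enough to \(g\) then weakly majorize \(f\), so \(g\) is interior to \(R\).

It follows that each line in direction \(\theta\) contains at most one point whose gap lies in \(\partial R\). Since \(\theta\in H\), we can write \(\W=\mathbb V+Z\theta\), with \(Z\) a nondegenerate normal variable independent of \(\mathbb V\). Conditioning on \(\mathbb V\) gives \(P(\D\W\in\partial R)=0\).

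\emph{Step 2: selecting the pieces.} Choose \(F^{(n)}\in\mathcal F\) and a subsequence along which the rejection probability converges to the upper limit in the statement. Let \(\bar x_n=\inf\{x:F^{(n)}(x)=1\}\), and let \(Q_n:[0,1]\to[0,\bar x_n]\) be the inverse of \(F^{(n)}\). It is continuous, convex and strictly increasing, and its right derivative \(q_n\) is positive and nondecreasing on \((0,1)\). Apply \(Q_n\) to the uniform sample to obtain a sample from \(F^{(n)}\). Then \(F_n\circ Q_n=U_n\), and \(\D F_n=0\) on \([\bar x_n,1]\).

Pass to a further subsequence along which \(q_n(v)/q_n(v')\) converges for all rationals \(0<v<v'<1\). Let \(O\) be the union of those intervals \((v,v')\) for which the limit is one, and let \(I_k=(s_k,s_k+h_k)\), \(k\in K\), be the components of \(O\). A compact interval \(J\subset I_k\) is covered by finitely many of the intervals \((v,v')\), so
\begin{equation}\label{flat}
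\sup_Jq_n\big/\inf_Jq_n\to1.
\end{equation}
The processes \(\W_k(u)=h_k^{-1/2}(\W(s_k+h_ku)-\W(s_k))\) are independent Wiener processes. With \(d_{k,n}=\int_{I_k}q_n\), the function \(\G_n=\bigoplus_k(d_{k,n},\sqrt{h_k}\D\W_k)\) is a Wiener patchwork. Define \(\Gamma(s_k+h_ku)=\sqrt{h_k}\D\W_k(u)\) for \(u\in(0,1)\), and \(\Gamma=0\) outside \(O\). The function \(\Gamma\) is continuous, because on \(I_k\) it is bounded by the oscillation of \(\W\) over \(I_k\) and tends to zero at the endpoints.

\emph{Step 3: a pointwise bound.} We claim that, almost surely,
\begin{equation}\label{upper}
\limsup_{n\to\infty}\sup_{u\in[0,1]}\bigl(\sqrt n\D F_n(Q_n(u))-\Gamma(u)\bigr)\le0.
\end{equation}
Fix an outcome at which \(\xi_n\) converges, and suppose that \eqref{upper} fails. Along a subsequence there are then \(u_n\to u\) and \(\zeta>0\) with \(\sqrt n\D F_n(Q_n(u_n))>\Gamma(u)+\zeta\). The LCM is a supremum of chords, and chords extending beyond \(\bar x_n\) are not needed. So there are \(a_n\le u_n\le b_n\) and \(\lambda_n\in[0,1]\) such that
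\begin{gather}
Q_n(u_n)=\lambda_nQ_n(a_n)+(1-\lambda_n)Q_n(b_n),\label{chord}\\
\lambda_n\xi_n(a_n)+(1-\lambda_n)\xi_n(b_n)-\xi_n(u_n)-\sqrt n\,e_n>\Gamma(u)+\zeta,\notag
\end{gather}
where \(e_n=u_n-\lambda_na_n-(1-\lambda_n)b_n\). Concavity of \(F^{(n)}\) gives \(e_n\ge0\), and boundedness of \(\xi_n\) then gives \(e_n\to0\). Taking subsequential limits \(a,b,\lambda\), we find that \(u=\lambda a+(1-\lambda)b\) and
\begin{equation}\label{contra}
\lambda\W(a)+(1-\lambda)\W(b)-\W(u)\ge\Gamma(u)+\zeta.
\end{equation}
The right side is positive, which forces \(a<u<b\) and \(0<\lambda<1\).

Let \(m_n^-\) and \(m_n^+\) be the averages of \(q_n/q_n(u_n)\) over \([a_n,u_n]\) and \([u_n,b_n]\). Then \(m_n^-\le1\le m_n^+\), and by \eqref{chord},
\[
\frac{m_n^-}{m_n^+}=\frac{(1-\lambda_n)(b_n-u_n)}{\lambda_n(u_n-a_n)}\to1.
\]
Hence both averages tend to one. For \(a<v<u<v'<b\) and large \(n\), monotonicity of \(q_n\) gives
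\begin{align*}
0&\le(v-a_n)\bigl(1-q_n(v)/q_n(u_n)\bigr)\le1-m_n^-,\\
0&\le(b_n-v')\bigl(q_n(v')/q_n(u_n)-1\bigr)\le m_n^+-1.
\end{align*}
Thus \(q_n(v)/q_n(v')\to1\). Taking \(v\) and \(v'\) rational shows that \((a,b)\) lies in a single \(I_k\). The left side of \eqref{contra} is then at most \(\Gamma(u)\). This contradiction proves \eqref{upper}.

\emph{Step 4: majorization.} Put \(f_n=(\Gamma\circ F^{(n)}-\eps/2)_+\). By \eqref{upper}, \(\sqrt n\D F_n\le f_n+\eps\) for large \(n\). The compact set \(\{\Gamma\ge\eps/2\}\) meets only finitely many \(I_k\). Within each of these, cover it by a compact interval \(J_k\subset I_k\) of length greater than \(h_k/(1+\eps)\). Since \(d_{k,n}\ge\mu(J_k)\inf_{J_k}q_n\), it follows from \eqref{flat} that \(q_n\le(1+\eps)d_{k,n}/h_k\) on \(J_k\) for large \(n\). Then, for all \(y\ge0\),
\[
\mu(f_n>y)\le\sum_k\int_{J_k}1\{\Gamma>y\}\,q_n\le(1+\eps)\,\mu(\G_n>y).
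\]
The identity \(\int_0^tf^*=\int_0^\infty\min\{t,\mu(f>y)\}\,\dd y\) now gives \(f_n\prec(1+\eps)\G_n\). Almost surely, therefore, \(\sqrt n\D F_n\prec(1+\eps)\G_n+\eps\) for all large \(n\) in our subsequence. We conclude that
\[
P(\sqrt n\D F_n\in R)\le P(\G_n\in R_\eps)+o(1)\le\beta(R_\eps)+o(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{explicit}]
Let \(c'<c\), and define \(z'\) by \(P(N(\D\W)\ge c')=\bar\Phi(z')\). As \(c'\uparrow c\) we have \(z'\to z\), so we may assume that \(z'\varphi(z')/\bar\Phi(z')>\kappa\). In particular \(z'>0\). The set \(C=\{w:N(\D w)<c'\}\) is open and convex, and \(\gamma(C)=\Phi(z')\). The inequality of \citet{LS1970} states that
\begin{equation}\label{LS}
\gamma(tC)\ge\Phi(tz'),\qquad t\ge1.
\end{equation}
We recall its standard derivation from \eqref{iso}. If \(\theta\in H\setminus C\), then \(C\) lies in a half-space whose boundary contains \(\theta\), and such a half-space has measure at most \(\Phi(|\theta|_H)\). So \(C\) contains every \(\theta\) with \(|\theta|_H<z'\). Hence \(tC=C+(t-1)C\) contains \(C^y\) whenever \(0\le y<(t-1)z'\), and \eqref{LS} follows.

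For a Wiener patchwork, \eqref{index} and \(\sum_kh_k\le1\) give
\[
N(\G)\le\Bigl(\sum_kh_k\bigl(h_k^{1/\kappa}N(\D\W_k)\bigr)^r\Bigr)^{1/r}\le\sup_kh_k^{1/\kappa}N(\D\W_k),
\]
with the middle expression omitted if \(r=\infty\). The normal hazard rate \(\varphi/\bar\Phi\) is increasing, so \(x^\kappa\bar\Phi(x)\) is decreasing on \([z',\infty)\). Combining this with \eqref{LS},
\[
P(N(\G)>c')\le\sum_k\bar\Phi\bigl(z'h_k^{-1/\kappa}\bigr)\le\sum_kh_k\bar\Phi(z')\le\bar\Phi(z').
\]
Since \(N((1+\eps)g+\eps)\le(1+\eps)N(g)+\eps N(1)\), we have \(R_\eps\subseteq\{N>c'\}\) for small \(\eps\), and so \(\beta(R_\eps)\le\bar\Phi(z')\). Apply Proposition \ref{reduction} and let \(c'\uparrow c\).

For the last assertion, \(z\varphi(z)/\bar\Phi(z)\) exceeds \(2.09\), \(3.39\) and \(6.1\) when \(\alpha\) equals \(0.11\), \(0.05\) and \(0.01\) respectively, while \(\kappa\) equals \(2\), \(10/3\) and \(6\) when \(r\) equals \(\infty\), \(5\) and \(3\).
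\end{proof}

\begin{proof}[Proof of Lemma \ref{energy}]
On each component of \(\{\D\theta>0\}\), let \(\psi\) be the average of \(\theta'\) over that component minus \(\theta'\). Put \(\psi=0\) elsewhere. Then \(\D\theta(x)=\int_0^x\psi\) and \(\Vert\psi\Vert_2\le\Vert\theta'\Vert_2\), so \(|\D\theta|_H\le|\theta|_H\). Any \(v\in H\) with \(v(1)=0\) satisfies
\begin{equation}\label{half}
2\Vert v\Vert_\infty\le\Vert v'\Vert_1\le|v|_H,
\end{equation}
which gives the first claim.

Let \(u_k\) be the symmetric decreasing rearrangement of \(\D\theta_k\) about \(1/2\). The P\'olya--Szeg\H o inequality \citep[Lemma 7.17]{LL2001} states that this rearrangement does not increase the \(L^2\)-norm of the derivative of a nonnegative function vanishing at the endpoints. Thus \(u_k\in\mathcal S\) and \(|u_k|_H\le|\theta_k|_H\). Put \(u=\sup_ku_k\). For \(x<x'\),
\[
|u(x')-u(x)|\le\int_x^{x'}\Bigl(\sum_k(u_k')^2\Bigr)^{1/2},
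\]
so \(u\in\mathcal S\) and \(|u|_H^2\le\sum_k|\theta_k|_H^2\). Finally, \((\D\theta_k)^*=u_k^*\le u^*\).
\end{proof}

\begin{proof}[Proof of Lemma \ref{area}]
Since \(\M\W(u)\ge u\W(1)\),
\begin{equation}\label{normal}
\Vert\D\W\Vert_1\ge\int_0^1(u\W(1)-\W(u))\,\dd u,
\end{equation}
and the right side is centered normal with variance \(1/12\). In particular \(b=P(\Vert\D\W\Vert_1<1)<1\). Divide \([0,1]\) into \(m\) equal intervals. On each of them, \(\M\W\) is at least the LCM of \(\W\) over that interval. The areas of the \(m\) local gaps are independent copies of \(m^{-3/2}\Vert\D\W\Vert_1\). Hence \(P(\Vert\D\W\Vert_1<m^{-3/2})\le b^m\) for all \(m\), which proves the first claim.

For the second, let \(m=1200\) and \(\eta=1/(2m)\), and put
\[
\omega=\sup_{|u-v|\le1/m}|\W(u)-\W(v)|.
\]
Suppose that \(\omega<s/2\) and that \(\D\W(x)\ge s\) for some \(x\). Let \(x_0\) maximize \(\W\), and hence \(\M\W\). Then \(\W(x_0)-\W(x)\ge s\), so \(|x_0-x|>1/m\). By concavity, \(\M\W\ge\M\W(x)\) between \(x\) and \(x_0\). Thus \(\D\W\ge s-\omega>s/2\) on an interval of length \(1/m\) adjacent to \(x\), and \(\Vert\D\W\Vert_1>\eta s\).

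The event in the lemma therefore implies that \(\omega\ge s/2\). This requires that, on one of the \(m\) intervals, \(\W\) move at least \(s/6\) away from its value at the left endpoint. The probability of that is at most \(2m\exp(-ms^2/72)\), which is less than \(e^{-15s^2}\) for large \(s\).
\end{proof}

In the remaining proofs, \(s=s(R)\) is the smallest constant belonging to \(R\). By Lemma \ref{basic}(a), it exists and satisfies
\begin{equation}\label{sandwich}
\{g:\Vert g\Vert_1\ge s\}\subseteq R\subseteq\{g:\Vert g\Vert_\infty\ge s\}.
\end{equation}
From \eqref{normal} we obtain \(\alpha(R)\ge\bar\Phi(\sqrt{12}s)\). By requiring \(\alpha(R)\) to be below an absolute constant, we can therefore make \(s\) exceed any given absolute constant, and ensure that
\begin{equation}\label{lower}
\alpha(R)\ge e^{-7s^2}.
\end{equation}

\begin{proof}[Proof of Lemma \ref{dilation}]
Write \(t=1+y\) with \(0<y\le1\). The set \(tR\) is a monotone region contained in \(R\), and \(s(tR)=ts\). Put
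\[
A=\{w:\D w\in tR\},\qquad A_a=\{w\in A:\Vert\D w\Vert_1\ge a\},\quad a\in[1,2].
\]
If \(\alpha_1\) is small enough, then \(\gamma(A)\le\bar\Phi(7)\) and \(\eta s\ge2\). Moreover, Lemma \ref{area}, together with \eqref{sandwich} and \eqref{lower} for \(tR\), gives
\[
\gamma(A\setminus A_a)\le e^{-15t^2s^2}\le\gamma(A)/2.
\]
Write \(\gamma(A_a)=\bar\Phi(z)\), so that \(z\ge7\). By \eqref{iso},
\begin{equation}\label{gain}
\gamma(A_a^y\setminus A_a)\ge\bar\Phi(z-y)-\bar\Phi(z)\ge y\varphi(z)\ge yz\bar\Phi(z)\ge\tfrac72y\,\gamma(A).
\end{equation}

Let \(v=w+\theta\) with \(w\in A_a\) and \(|\theta|_H\le y\). Subadditivity and Lemma \ref{energy} give \(\D w\le\D v+y/2\). Hence \(\Vert\D v\Vert_1\ge a-y/2\ge1/2\), and Lemma \ref{basic}(b) gives \(\D w\prec t\D v\). It follows that \(\D v\in R\). According to whether or not \(v\in A\), we obtain
\[
\gamma(A_a^y\setminus A_a)\le\alpha(R)-\gamma(A)+\gamma\{v\in A:a-y/2\le\Vert\D v\Vert_1<a\}.
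\]
By Fubini's theorem, the integral of the last term over \(a\in[1,2]\) is at most \(y\gamma(A)/2\). Combining this with \eqref{gain} gives
\[
\alpha(R)\ge(1+3y)\gamma(A)\ge t^2\alpha(tR).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let \(\G\) be a Wiener patchwork. We show that \(P(\G\in R)\le\alpha(R)\) whenever \(\alpha(R)\) is below an absolute constant. This is trivial if \(K\) is empty. Otherwise, label the pieces so that \(h_1\) is the largest height. Put \(\delta=1-h_1\) and \(\delta_0=\eta^2/480\), with \(\eta\) as in Lemma \ref{area}.

\emph{Case 1: \(\delta\le\delta_0\).} Let
\[
g_1=\sqrt{h_1}\D\W_1,\qquad M=\sup_{k\ne1}\sqrt{h_k}\Vert\D\W_k\Vert_\infty,
\]
with \(M=0\) if there is only one piece. If \(M\le\Vert g_1\Vert_1\), then \(\G\prec g_1\) by parts (a) and (c) of Lemma \ref{basic}. Let \(B=\{\G\in R,\ \Vert g_1\Vert_1<M\}\). Lemma \ref{dilation} with \(t=h_1^{-1/2}\) gives
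\begin{equation}\label{split}
P(\G\in R)\le P(g_1\in R)+P(B)\le(1-\delta)\alpha(R)+P(B).
\end{equation}
We bound \(P(B)\) in two ways. On \(B\) we have \(\Vert\D\W_1\Vert_1<2M\). By Markov's inequality, independence, \eqref{suptail} and Lemma \ref{area},
\[
P(B)\le16\,EM^4\,E\Vert\D\W\Vert_1^{-4}\le c_1\delta^2
\]
for an absolute constant \(c_1\). On \(B\) we also have \(\Vert\G\Vert_\infty\ge s\), by \eqref{sandwich}. If in addition \(M<\eta s/2\), then this height must come from the first piece, so that \(\Vert\D\W_1\Vert_\infty\ge s\) while \(\Vert\D\W_1\Vert_1<\eta s\). By Lemma \ref{area} and \eqref{suptail},
\[
P(B)\le e^{-15s^2}+2\exp\Bigl(-\frac{\eta^2s^2}{32\delta_0}\Bigr)=3e^{-15s^2}.
\]
The geometric mean of the two bounds is \(\sqrt{3c_1}\,\delta e^{-15s^2/2}\). By \eqref{lower}, this is at most \(\delta\alpha(R)\) once \(s\) exceeds an absolute constant. Then \eqref{split} gives \(P(\G\in R)\le\alpha(R)\).

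\emph{Case 2: \(\delta>\delta_0\).} Let \(\tau(x)=4\min\{x,1-x\}\). Then \(\tau\in\mathcal S\) and \(|\tau|_H=4\), and the average of \(\tau\) over any subinterval of \([0,1]\) centered at \(1/2\) is at least one. For \(u\in\mathcal S\), the integral \(\int_0^tu^*\) equals the integral of \(u\) over the centered interval of length \(t\). Put
\[
\rho=\inf\{|u|_H:u\in\mathcal S\cap R\}.
\]
By \eqref{sandwich} we have \(s\tau\in R\), so \(\rho\) is finite. By \eqref{sandwich} and \eqref{half} we have \(\rho\ge2s\), so we may assume that \(\rho>16\).

We first bound \(P(\G\in R)\) from above. By \eqref{suptail}, the event \(\sup_k\sqrt{h_k}\Vert\D\W_k\Vert_\infty\le4\) has probability at least \(1-2e^{-2}>1/2\). Let \(0<y<(\rho-16)/\sqrt{h_1}\). By \eqref{iso}, with probability at least \(\Phi(y)\) we can write \(\W_k=v_k+\theta_k\), where \(\sqrt{h_k}\D v_k\le4\) for all \(k\) and \(\sum_k|\theta_k|_H^2\le y^2\). Lemma \ref{energy}, applied to the functions \(\sqrt{h_k}\theta_k\), then supplies \(u\in\mathcal S\) with \(|u|_H\le\sqrt{h_1}y\) such that, for every \(k\),
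\[
\sqrt{h_k}\D\W_k\le\D(\sqrt{h_k}\theta_k)+4\prec u+4\prec u+4\tau.
\]
By Lemma \ref{basic}(c), \(\G\prec u+4\tau\). But \(u+4\tau\in\mathcal S\) and \(|u+4\tau|_H<\rho\), so \(\G\notin R\). Letting \(y\) increase to its bound gives
\begin{equation}\label{ldupper}
P(\G\in R)\le\exp\Bigl(-\frac{(\rho-16)^2}{2(1-\delta_0)}\Bigr).
\end{equation}

We next bound \(\alpha(R)\) from below. Choose \(u\in\mathcal S\cap R\) with \(|u|_H\le\rho+1\), and put \(\theta=u+\tau\). Suppose that \(\Vert\W+\theta\Vert_\infty\le1/2\). Then \(\M\W\ge\min\{\W(0),\W(1)\}\ge-1/2\), and so \(\D\W\ge u+\tau-1\). Integrating over centered intervals shows that \(u\prec\D\W\), and thus \(\D\W\in R\). The Cameron--Martin formula, Jensen's inequality and the symmetry of \(\W\) give
\begin{equation}\label{ldlower}
\alpha(R)\ge P(\Vert\W+\theta\Vert_\infty\le1/2)\ge e^{-(\rho+5)^2/2}\,P(\Vert\W\Vert_\infty\le1/2).
\end{equation}
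The right side of \eqref{ldlower} exceeds that of \eqref{ldupper} once \(\rho\) exceeds an absolute constant. Since \(\rho\ge2s\), this settles Case 2.

We have found \(\alpha_0>0\) such that \(\beta(R)=\alpha(R)\) whenever \(\alpha(R)<\alpha_0\). For such \(R\) and small \(\eps\) we also have \(\alpha(R_\eps)<\alpha_0\). Hence \(\beta(R_\eps)=\alpha(R_\eps)\downarrow\alpha(R)\), and least favorability follows from Proposition \ref{reduction}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{coupling}]
Choose \(c_0\) with \(P(\Vert\D\W\Vert_\infty\ge c_0)<\alpha_0\), and let \(\G_0=\G\,1\{\Vert\G\Vert_\infty\ge c_0\}\). For any monotone region \(R\), the set \(R'=R\cap\{g:\Vert g\Vert_\infty\ge c_0\}\) is a monotone region of level below \(\alpha_0\). By Theorem \ref{main},
\[
P(\G_0\in R)=P(\G\in R')\le\alpha(R')\le\alpha(R).
\]
Define the continuous map \(T:\mathcal G\to C[0,1]\) by \(Tg(t)=\int_0^tg^*\), and order \(C[0,1]\) pointwise. If \(A\subseteq C[0,1]\) is closed and increasing, then \(T^{-1}A\) is empty, all of \(\mathcal G\), or a monotone region. In each case \(P(T\G_0\in A)\le P(T\D\W\in A)\). By Strassen's theorem \citep[Theorem 1]{KKO1977}, these inequalities imply that the two laws admit a coupling with \(T\G_0\le T\D\W\) almost surely. Regular conditional distributions extend it to a coupling of \((\W_k)\) and \(\W\), under which \(\G_0\prec\D\W\).
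\end{proof}

\end{document}
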